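# Weak pulses set a minimal in-degree for the oscillatory instability of weakly driven balanced neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shot-noise mean-field theory of sparse inhibitory quadratic integrate-and-fire networks predicts that, for equal pulses and weak excitatory drive, the asynchronous state is unstable at any in-degree $K$. We determine how far this prediction extends when every pulse has an independent random amplitude. Suppose that the probability of an amplitude below $x$ is asymptotically proportional to $x^s$ as $x\to0$. For $0<s<1$ we prove that there is a sharp critical in-degree $K_c(s)$, given by the root of an explicit integral. At fixed $K$ and sufficiently weak drive, the asynchronous state is spectrally stable if $K<K_c(s)$ and has an oscillatory instability if $K>K_c(s)$. For $s\ge1$ there is no threshold. For gamma-distributed amplitudes with large coefficient of variation $C_X$, the threshold is $\exp[(2+o(1))C_X^2]$. Every positive threshold is realized by an amplitude law having all the moments of a given lognormal law, which itself has no threshold. Hence the Kramers–Moyal coefficients, even to all orders, do not determine stability. Finally, we construct amplitude laws for which stability is lost and regained arbitrarily many times as $K$ grows at fixed drive.

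## I. Introduction

Neurons interact through discrete post-synaptic potentials. Most mean-field theories of sparse networks replace this shot-noise by Gaussian noise, which gives the diffusion approximation (DA) [1,2]. Goldobin, di Volo and Torcini [3] and Goldobin *et al.* [4] retained the discrete pulses in a complete mean-field (CMF) theory for balanced inhibitory networks of quadratic integrate-and-fire (QIF) neurons. A low-dimensional reduction of the CMF was later derived in [5].

Three numerical findings of [4] motivate this work. At weak drive, global oscillations (GOs) appear at any in-degree, which suggests a mechanism for the $\gamma$ rhythms of sparsely connected interneurons [6]. Adding the third order term to the DA recovers part of this scenario. Moreover, the Hopf line is re-entrant, with one asynchronous window between two oscillatory ranges of the in-degree.

These findings concern pulses of equal amplitude, whereas measured synaptic strengths are broadly distributed and often close to lognormal [7,8]. For leaky neurons, distributed amplitudes have been included in calculations of firing statistics and responses [9–11]. For QIF networks, Gaussian and Cauchy couplings have been compared within white-noise approximations [12]. Instabilities of the asynchronous state have also been studied in other models with jumps [13,14]. To our knowledge, the dependence of the low-connectivity instability of the CMF on the amplitude law has not been determined.

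Here we show that at weak drive this instability is decided by the distribution of the *smallest* amplitudes. If small amplitudes are frequent enough, the instability requires a minimal in-degree, which we compute exactly (Theorem 1). Two constructions follow. The first shows that no continuation of the DA to higher orders can decide stability for general amplitude laws (Theorem 2). The second shows that the number of re-entrances is unbounded (Theorem 3). Like the Hopf line of [4], all these statements concern the eigenvalues of the linearized mean-field equation.

Section II introduces the model. Section III derives the spectrum near the limit in which every pulse resets its target. The three theorems are proved in Sec. IV and discussed in Sec. V. Appendices A and B control the high frequencies and the higher harmonics, and Appendix C gives the asymptotics of the threshold.

## II. Model and Methods

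### A. The model

A generic neuron obeys

$$\dot V=V^2+I-g\sum_j X_j\,\delta(t-t_j),\qquad I=i_0\sqrt K,\quad g=g_0/\sqrt K,$$

with $i_0,g_0>0$. It is reset to $-\infty$ upon reaching $+\infty$. The times $t_j$ are Poissonian with rate $K\nu(t)$, where $\nu$ is the population firing rate and $K$ may be any positive number. As in [9,10], the $X_j$ are independent copies of a random variable $X\in(0,\infty)$. The density of the membrane potential satisfies

$$\partial_tP+\partial_V[(V^2+I)P]=K\nu\,\mathbb E[P(V+gX,t)-P(V,t)],\qquad \nu=\lim_{V\to\infty}V^2P. \tag{1}$$

For $X\equiv1$ this is the CMF of [4]. The Kramers–Moyal expansion of the right-hand side is

$$K\nu\sum_{p\ge1}\frac{g^p\,\mathbb E[X^p]}{p!}\,\partial_V^pP. \tag{2}$$

Its truncations at $p=2$ and $p=3$ are the DA and the third order approximation.

### B. Phase variables

We measure time in units of $1/\sqrt I$ and set $V=-\sqrt I\cot\theta$, with $\theta\in[0,\pi]$. Between pulses $\dot\theta=1$, so the free neuron has angular frequency $2$. A pulse sends $\theta$ to $\varphi_a(\theta)\le\theta$, where

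$$\cot\varphi_a(\theta)=\cot\theta+a,\qquad a=\alpha X,\qquad \alpha=\frac{g_0}{\sqrt{i_0}\,K^{3/4}}.$$

Each $\varphi_a$ is an increasing diffeomorphism of $[0,\pi]$. Let $\mu$ be the law of $a$, and define

$$\beta(a)=\arctan(2/a),\qquad \delta=\int\beta\,d\mu .$$

Since $\varphi_a(\pi-\beta)=\beta$, a pulse maps $[0,\pi-\beta]$ onto $[0,\beta]$. In particular $\int_0^\pi\varphi_a\,d\theta\le2\pi\beta$. Thus $\delta$ measures how far the pulses are from complete resets. The weak-drive limit $i_0/g_0^2\to0$ at fixed $K$ gives $\alpha\to\infty$ and $\delta\to0$.

## III. Mean-field description

### A. The macroscopic evolution equation

Let $F(\theta,t)$ be the fraction of neurons with phase below $\theta$, and put $\mathcal PF=\int F\circ\varphi_a^{-1}\,d\mu(a)$. Integrating (1) in $V$ gives

$$\partial_tF+\partial_\theta F=\nu+K\nu(\mathcal PF-F),\qquad F(0,t)=0,\quad F(\pi,t)=1.$$

The asynchronous state is the stationary solution. With $R=K\nu$, its density is

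$$\rho=F'=f-RF,\qquad f=\nu+R\,\mathcal PF. \tag{3}$$

This state exists and is unique. Indeed, at a constant input rate $R$ the spike train is a renewal process. Its mean interval $1/\nu(R)$ is finite, continuous and nondecreasing in $R$, because extra pulses only delay a spike. Hence $R=K\nu(R)$ has exactly one root.

From $0\le\mathcal PF-F\le1$ we obtain $\nu\le\rho\le(1+K)\nu$, and therefore $1/(1+K)\le\pi\nu\le1$. The function $f$ increases from $\nu$ to $\nu+R$, so $\rho$ has total variation at most $2R$. These bounds hold for every $\mu$.

Substituting $F+e^{\lambda t}Q$ and $\nu(1+\chi e^{\lambda t})$ and linearizing, we find

$$Q'+zQ=\chi\rho+R\,\mathcal PQ,\qquad Q(0)=Q(\pi)=0,\qquad z=\lambda+R. \tag{4}$$

An *eigenvalue* is a number $\lambda$ for which (4) has a nonzero solution $(Q,\chi)\in C^1[0,\pi]\times\mathbb C$. We call the asynchronous state *stable* if every eigenvalue has negative real part. It has an *oscillatory instability* if a pair of non-real eigenvalues has positive real part.

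### B. Linear stability near the reset limit

Set $R_K=\pi^{-1}\log(1+K)$ and $z_n=R+2in$. For $n\ge1$ define

$$H_n(\theta,\varphi)=e^{-z_n(\theta-\varphi)}-e^{-R(\theta-\varphi)}+\frac{2in}{z_n}e^{z_n\varphi-R\theta},$$

$$\gamma_n(a,R)=\frac1\pi\,\mathrm{Re}\int_0^\pi H_n(\theta,\varphi_a(\theta))\,d\theta. \tag{5}$$

Direct integration gives $\int_0^\pi H_n(\theta,0)\,d\theta=0$. It follows that $|\gamma_n(a,R)|\le C_{n,R}\,\beta(a)$.

**Proposition 1.** *Fix $K>0$.*

*(i) For each $n\ge1$ and all sufficiently small $\delta$, there is an eigenvalue $\lambda_n=2in+O(\delta)$ with*

$$\mathrm{Re}\,\lambda_n=R_K\int\gamma_n(a,R_K)\,d\mu(a)+O(\delta^2). \tag{6}$$

*The constants depend only on $K$ and $n$.*

*(ii) There is $\epsilon_K>0$ with the following property. For every compact interval $J\subset(0,\infty)$ there are $N$ and $\delta_0>0$ such that, if $\delta<\delta_0$ and $\int_{a\notin J}\beta\,d\mu\le\epsilon_K\delta$, then every eigenvalue with $\mathrm{Re}\,\lambda\ge0$ is among $\lambda_1,\dots,\lambda_N$ and their conjugates.*

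*Proof.* For $\mathrm{Re}\,z>0$ define

$$S_zu(\theta)=\int_0^\theta e^{-z(\theta-y)}u(y)\,dy,\qquad T_zQ=S_z\big(\mathcal PQ-Q(\pi)\big).$$

We work with continuous functions on $[0,\pi]$ that are $C^1$ on $[\pi/2,\pi]$, normed by

$$\|Q\|=|z|\sup_{[0,\pi]}|Q|+\sup_{[\pi/2,\pi]}|Q'|.$$

We first show that, uniformly in $z$,

$$\|T_z\|\le11\,\delta. \tag{7}$$

Fix $a$ and let $u=Q\circ\varphi_a^{-1}-Q(\pi)$. On $[0,\beta]$ we have $|u|\le2\|Q\|/|z|$. On $[\beta,\pi]$ the supremum and the variation of $u$ are at most $\beta\|Q\|$, because $\varphi_a^{-1}$ maps this interval onto $[\pi-\beta,\pi]$. Estimating the first interval directly and integrating by parts on the second gives $|zS_zu|\le5\beta\|Q\|$. On $[\pi/2,\pi]$ the derivative $u-zS_zu$ is then bounded by $6\beta\|Q\|$. Averaging over $a$ proves (7).

Equation (4) is equivalent to $Q=\chi S_z\rho+RT_zQ$ together with $Q(\pi)=0$. For small $\delta$, the eigenvalues with $\mathrm{Re}\,z>0$ are therefore the zeros of the analytic function

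$$\mathcal D(\lambda)=\big[(1-RT_z)^{-1}S_z\rho\big](\pi).$$

Write $e_w(\theta)=e^{-w\theta}$ and $\kappa=K/(1+K)$. Equation (3) reads $\kappa F=1-e_R+RT_R(\kappa F)$. Since $T_R$ annihilates constants,

$$\kappa F=1-e_R-RT_Re_R+O(\delta^2).$$

Evaluation at $\pi$ gives $R=R_K+O(\delta)$. From (3) and $S_z(F'+zF)=F$ we also obtain

$$\lambda S_z\rho=zS_zf-RF=\frac R\kappa(1-e_z)+RzT_zF-RF. \tag{8}$$

Consequently, for $\lambda$ in a bounded subset of $\{\mathrm{Re}\,\lambda\ge-R_K/2\}$,

$$\frac\kappa R\,\lambda\mathcal D(\lambda)=e^{-\pi R}(1-e^{-\pi\lambda})+\big[RT_Re_R-\lambda T_ze_R-RT_ze_z\big](\pi)+O(\delta^2). \tag{9}$$

The bracket is $O(\delta)$. By Rouché's theorem, in any such bounded region the left side has one simple zero within $O(\delta)$ of each point $2in$, $n\in\mathbb Z$, and no other zero. The zero for $n=0$ belongs to the prefactor $\lambda$ and is not a zero of $\mathcal D$.

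An integration by parts gives

$$e^{\pi z}(T_ze_w)(\pi)=\frac wz\int d\mu(a)\int_0^\pi\big(e^{z\varphi_a(\theta)}-1\big)e^{-w\theta}\,d\theta.$$

This expression and its derivatives in $z$ and $w$ are $O(\delta)$. We may thus replace $\lambda$ by $2in$ and $R$ by $R_K$ in the bracket of (9), at a cost $O(\delta^2)$. The result is

$$\pi(\lambda_n-2in)=R_K\int d\mu(a)\int_0^\pi[H_n(\theta,\varphi_a(\theta))-H_n(\theta,0)]\,d\theta+O(\delta^2),$$

which proves (i). Under the hypotheses of (ii), Appendix A bounds the modulus of the eigenvalues with $\mathrm{Re}\,\lambda\ge0$ by a constant depending only on $K$ and $J$. Together with the count of zeros above, this proves (ii). ∎

### C. The effect of pulses of a given size

Along the curve $\varphi=\varphi_a(\theta)$, put $\Delta=\theta-\varphi$ and $\sigma=\theta+\varphi\in[0,2\pi]$. The definition of $\varphi_a$ becomes

$$a=\frac{2\sin\Delta}{\cos\Delta-\cos\sigma}. \tag{10}$$

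With $m=\pi/2-\beta=\arctan(a/2)$, this is solved by

$$\Delta=m-u,\qquad u=\arcsin(\sin m\cos\sigma).$$

Thus $\Delta$ is invariant under $\sigma\to2\pi-\sigma$. On $[0,\pi]$ it increases from $0$ to $2m\le a$, with $\Delta'=\sin m\sin\sigma/\cos u\le\sin m$.

The function $E=e^{z_n\varphi-R\theta}=e^{-R\Delta+in(\sigma-\Delta)}$ equals $1$ at both ends of the curve and satisfies $dE=E(2in\,d\theta-z_n\,d\Delta)$. The last term of $H_n$ therefore integrates to $\int E\,d\Delta$. Using $d\theta=(d\sigma+d\Delta)/2$ and folding the curve at $\sigma=\pi$, we obtain

$$\gamma_n(a,R)=\frac2\pi\int_0^\pi e^{-R\Delta}\sin n\Delta\,\big[\Delta'\sin n\sigma-\sin n\Delta\big]\,d\sigma. \tag{11}$$

For $n=1$, the identity $\sin\Delta=\sin m\,(\cos u-\sin\beta\cos\sigma)$ reduces this to

$$\gamma_1(a,R)=\frac{2\sin\beta}{\pi}\int_0^\pi e^{-R\Delta}\,\frac{\sin^2\Delta}{\cos u}\cos\sigma\,d\sigma=\frac4{\pi a}\int_0^{2m}e^{-R\Delta}\sin^2\Delta\,\cot\sigma\,d\Delta. \tag{12}$$

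**Lemma 2.** *For $R\ge0$ the following hold.*

- *(a) $\gamma_1(a,0)=-8a^2/(a^2+4)^2$.*
- *(b) $\gamma_1(a,R)/\beta(a)\to 2(1-e^{-\pi R})/[\pi(R^2+4)]$ as $a\to\infty$.*
- *(c) $|\gamma_1(a,R)|\le4a$, and $\gamma_1(1,R)\ge cR^{-5/2}$ for some $c>0$ and all large $R$.*
- *(d) If $a\le1/[4(1+R)]$, then $\gamma_n(a,R)<0$ for every $n\ge1$.*

*Proof.* (a) In the first integral of (12), pair $\sigma$ with $\pi-\sigma$ and use $\sin^2(m-u)-\sin^2(m+u)=-\sin2m\sin2u$. This gives $-2\sin^2\beta\cos^2\beta$.

(b) The integrand tends to $e^{-R\sigma}\sin\sigma\cos\sigma$. It is bounded by $2$, because $\cos u\ge\sin\beta$ implies $\sin\Delta\le2\cos u$.

(c) The first bound follows from (11). The second is Laplace's method in (12), since $\Delta$ vanishes only at $\sigma=0$, and there quadratically.

(d) Put $y=2nm$. The first term of the integral in (11) is at most

$$\int_0^{2m}|\sin n\Delta|\,d\Delta\le\min\{y^2/(2n),\,1/4\}.$$

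Since $\Delta'\le m$, the term subtracted from it is at least $e^{-1/4}[1-\sin(2y)/(2y)]$. For $y\ge1$ this exceeds $1/4$. For $y\le1$ it is at least $\frac23e^{-1/4}y^2(1-y^2/5)>y^2/4$, which settles $n\ge2$. For $n=1$ we have $y\le1/4$, and the same bound exceeds $0.51\,y^2$. ∎

Very large pulses thus amplify the fundamental mode, while very small ones damp every mode.

## IV. Stability of the asynchronous regime

### A. The minimal in-degree

For $0<s<1$ set

$$\Gamma_n(s,R)=\int_0^\infty\gamma_n(a,R)\,a^{s-1}\,da.$$

Insert the second form of (12), and use (10) to change variable from $a$ to $\sigma$ at fixed $\Delta$. This gives the absolutely convergent integral

$$\Gamma_1(s,R)=\frac{2^{1+s}}\pi\int_0^\pi e^{-R\Delta}\sin^{1+s}\!\Delta\;L_s(\Delta)\,d\Delta,\qquad L_s(\Delta)=\int_\Delta^\pi\frac{\cos\sigma\,d\sigma}{(\cos\Delta-\cos\sigma)^s}. \tag{13}$$

**Lemma 3.** *The function $\Gamma_1(s,\cdot)$ has a unique positive zero $R_c(s)$. It is negative below this zero and positive above it. The function*

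$$K_c(s)=e^{\pi R_c(s)}-1 \tag{14}$$

*is continuous on $(0,1)$, and*

$$\lim_{s\to0}s\log K_c(s)=2,\qquad \lim_{s\to1}\frac{K_c(s)}{1-s}=2\pi^2. \tag{15}$$

*Proof.* Substitute $1+\cos\sigma=y=(1+\cos\Delta)t$. Then

$$L_s(\Delta)=(1+\cos\Delta)^{1/2-s}\int_0^1\frac{y-1}{\sqrt{2-y}}\;t^{-1/2}(1-t)^{-s}\,dt.$$

The last integral decreases strictly with $\Delta$, because $(y-1)/\sqrt{2-y}$ increases on $(0,2)$. Moreover $L_s(\pi/2)<0$, while $L_s(0^+)=\int_0^\pi\cos\sigma\,(1-\cos\sigma)^{-s}d\sigma\in(0,\infty]$. So $L_s$ changes sign once, from positive to negative, at some $\Delta_0$.

It follows that $e^{R\Delta_0}\Gamma_1(s,R)$ increases strictly to $+\infty$. It is negative at $R=0$ by Lemma 2(a). This gives the unique sign change, whose position is continuous in $s$ because $\Gamma_1$ is jointly continuous. The limits (15) are computed in Appendix C. ∎

To obtain a lower bound on the in-degree, we must also exclude that one of the infinitely many higher harmonics becomes unstable first. Let $h_n=4n^2/(R^2+4n^2)$. The following comparison is proved in Appendix B.

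**Lemma 4.** *Let $0<s<1$ and $R>0$. If $\Gamma_1(s,R)\le0$, then $\Gamma_n(s,R)/h_n<\Gamma_1(s,R)/h_1$ for all $n\ge2$.*

**Theorem 1.** *Fix $K>0$ and the law of $X$.*

*(a) Suppose that $\mathbb P(X\le x)\sim c_0x^s$ as $x\to0$, with $c_0>0$ and $0<s<1$. For all sufficiently small $i_0/g_0^2$, the asynchronous state is stable if $K<K_c(s)$ and has an oscillatory instability if $K>K_c(s)$.*

*(b) Suppose that $\mathbb P(X\le x)/x$ has a finite limit, possibly zero, as $x\to0$. Then there is an oscillatory instability for all sufficiently small $i_0/g_0^2$, whatever the value of $K$.*

*In both unstable cases there is an unstable pair whose frequency, divided by that of the free neuron, tends to $1$.*

*Proof.* (a) We have $\alpha^s\mu((0,a])\to c_0a^s$, and $\alpha^s\mu((0,a])\le Ca^s$ for all $a$. Since $\beta\le\min(\pi/2,2/a)$, a dyadic summation gives

$$\alpha^s\int_{a\notin[1/B,B]}\beta\,d\mu\le C'(B^{-s}+B^{s-1}),\qquad B>1. \tag{16}$$

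Hence, for every continuous $\psi=O(\beta)$,

$$\alpha^s\int\psi\,d\mu\to c_0s\int_0^\infty\psi(a)\,a^{s-1}da.$$

In particular $\delta$ is of order $\alpha^{-s}$, and (6) becomes

$$\mathrm{Re}\,\lambda_n=\alpha^{-s}\big[c_0sR_K\,\Gamma_n(s,R_K)+o(1)\big].$$

If $K>K_c(s)$, then $\mathrm{Re}\,\lambda_1>0$ for large $\alpha$ by Lemma 3. If $K<K_c(s)$, every $\Gamma_n(s,R_K)$ is negative by Lemmas 3 and 4. By (16), Proposition 1(ii) applies with $J=[1/B,B]$ for a large fixed $B$. It leaves finitely many eigenvalues to check, and all of them have negative real part for large $\alpha$.

(b) We claim that $\mu((0,B])=o(\delta)$ for each $B$. By Fatou's lemma, $\liminf\alpha\delta\ge2\,\mathbb E[1/X]>0$. If the limit in the hypothesis is zero, then $\alpha\mu((0,B])\to0$. If it is positive, then $\alpha\mu((0,B])$ is bounded and $\mathbb E[1/X]=\infty$. The claim follows in both cases. By Lemma 2(b), $\delta^{-1}\int\gamma_1\,d\mu$ then has a positive limit, and (6) gives $\mathrm{Re}\,\lambda_1>0$.

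The last assertion is $\lambda_1\to2i$. ∎

Case (b) includes exponential and lognormal amplitudes, as well as the equal amplitudes studied numerically in [4]. A gamma law with coefficient of variation $C_X$ has $s=1/C_X^2$. It therefore has a threshold exactly when $C_X>1$, and $K_c=\exp[(2+o(1))C_X^2]$ as $C_X\to\infty$.

### B. Equal moments and opposite stability

**Theorem 2.** *Let $X_0$ be lognormal and let $K_*>0$. There is a positive random variable $X_1$ with*

$$\mathbb E[X_1^p]=\mathbb E[X_0^p],\qquad p=1,2,\dots,$$

*to which Theorem 1(a) applies with threshold exactly $K_*$. Its law can be taken arbitrarily close to that of $X_0$ in total variation.*

*Thus, for each $K<K_*$ and all sufficiently small $i_0/g_0^2$, the asynchronous state is stable for $X_1$ and has an oscillatory instability for $X_0$, although the two expansions (2) agree term by term.*

*Proof.* By Lemma 3, there is $s\in(0,1)$ with $K_c(s)=K_*$. It is classical that the lognormal law is not determined by its moments [15,16]. To prescribe the behaviour at the origin, we use a variant of Stieltjes' function with vanishing moments [15],

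$$\psi(x)=x^{s-1}e^{-x^{1/4}}\sin(\pi s-x^{1/4}).$$

For every integer $p\ge0$, with $\Gamma$ denoting Euler's function,

$$\int_0^\infty x^p\psi(x)\,dx=4\,\Gamma(4p+4s)\;\mathrm{Im}\big[e^{i\pi s}(1+i)^{-4p-4s}\big]=0.$$

Let $p_0$ be the density of $X_0$. The function $\psi$ is positive for $x<(\pi s)^4$, and $\psi/p_0$ is bounded for $x\ge(\pi s)^4$. For every small $\epsilon>0$, $p_0+\epsilon\psi$ is therefore a probability density with the moments of $X_0$. Its distribution function is asymptotic to $\epsilon\sin(\pi s)\,x^s/s$ at the origin. Apply Theorem 1(a) to this law and Theorem 1(b) to $X_0$. ∎

### C. Arbitrarily many re-entrances

**Theorem 3.** *For every $M\ge1$ there are a random variable $X$ of mean one taking $M+1$ values, a value of $i_0/g_0^2$, and integers $K_1<\dots<K_{2M}$ with the following property. The asynchronous state has an oscillatory instability at $K_1,K_3,\dots,K_{2M-1}$ and is stable at $K_2,K_4,\dots,K_{2M}$.*

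*Proof.* Take $i_0=g_0^2$, so that $a=XK^{-3/4}$. Normalizing the mean of $X$ at the end only changes $i_0/g_0^2$. Given amplitudes $x_1,\dots,x_j$, put

$$\Sigma_n(K)=\sum_{i\le j}\gamma_n(x_iK^{-3/4},R_K).$$

We choose $x_j$, $K_{2j-1}$ and $K_{2j}$ inductively, so that for all $l\le j$:

1. $\Sigma_1(K_{2l-1})>0$.
2. $\Sigma_n(K_{2l})<0$ for $n\le N_l$.
3. At $K=K_{2l}$, $\ \sum_{l<i\le j}\beta(x_iK^{-3/4})<\epsilon_K\sum_{i\le l}\beta(x_iK^{-3/4})$.

Here $N_l$ is given by Proposition 1(ii) for $K_{2l}$ and a fixed interval containing the points $x_iK_{2l}^{-3/4}$, $i\le l$.

At step $j$, take $K_{2j-1}$ large and $x_j=K_{2j-1}^{3/4}$. The finitely many earlier strict inequalities persist, since the new terms tend to zero as $x_j\to\infty$. By Lemma 2(c), at $K=K_{2j-1}$ the new term of $\Sigma_1$ is at least $c'(\log K)^{-5/2}$, whereas the old terms are $O(K^{-3/4})$. This gives condition 1 for $l=j$.

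Next take $K_{2j}$ so large that $x_iK^{-3/4}\le1/[4(1+R_K)]$ at $K=K_{2j}$ for all $i\le j$. Lemma 2(d) gives condition 2 for $l=j$, and condition 3 is trivial for $l=j$.

Finally, let $X$ equal each of $x_1,\dots,x_M$ with probability $\epsilon$, and equal $\epsilon^{-2}$ otherwise. At each of the $2M$ in-degrees, $\delta$ is of order $\epsilon$, and the last value contributes only $O(\epsilon^2)$ to it. By (6), $\mathrm{Re}\,\lambda_n=\epsilon R_K\Sigma_n(K)+O(\epsilon^2)$. For small $\epsilon$, condition 1 gives the instabilities. Conditions 2 and 3, with Proposition 1(ii), give stability. ∎

## V. Summary and Discussion

The weak-drive instability found in [4] survives at every in-degree when the amplitude law has exponent $s\ge1$ at the origin. For $s<1$ it survives above the threshold $K_c(s)$ and is suppressed below it. The origin of this dichotomy is visible in (6). Complete resets leave all harmonics of the free frequency neutral. Typical pulses, of size $\alpha$, add a growth rate of order $1/\alpha$. Pulses of size of order one have probability of order $\alpha^{-s}$, so they take control when $s<1$.

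The threshold does not depend on $c_0$. An arbitrarily small admixture of weak pulses therefore imposes it, provided the drive is weak enough. The threshold can also be large. A rough quadrature of (13), not used in any proof, places $K_c(1/2)$ between 200 and 300. This is above the in-degrees $30$–$80$ quoted in [4] for hippocampal interneurons.

Theorem 2 limits the strategy of improving the DA order by order. Every truncation of (2) gives the same equation for two populations with opposite stability. Theorem 3 shows that the single asynchronous window of [4] is not a general feature of balanced shot-noise networks.

Our results have the following restrictions.

- They concern the spectrum. They neither construct the nonlinear GOs nor exclude GOs that coexist with a stable asynchronous state, as happens near the sub-critical transitions of [4].
- The required smallness of $i_0/g_0^2$ depends on $K$ and on the amplitude law, and it is not estimated. The case $K=K_c(s)$ is not decided.
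- Amplitudes are drawn afresh for each pulse. Weights frozen on a small number of synapses would make the neurons inequivalent and call for a different mean-field equation.

## Appendix A: Absence of high-frequency instabilities

Let $\mathrm{Re}\,\lambda\ge0$, so that $|\lambda|\le|z|$, and put $Q^0=S_z\rho$. Constants $C$ depend only on $K$. Since $\rho$ has bounded supremum and variation, $\|Q^0\|\le C$. By (7), uniformly in $\lambda$,

$$\lambda\mathcal D(\lambda)=\lambda Q^0(\pi)+R\lambda(T_zQ^0)(\pi)+O(\delta^2). \tag{A1}$$

**The first term.** Integrating by parts in (8) gives

$$\lambda Q^0(\pi)=\nu(1-e^{-\pi z})-R\int I_a(z)\,d\mu,\qquad I_a(z)=\int_0^\pi e^{-z(\pi-\varphi_a(\theta))}\rho(\theta)\,d\theta.$$

The left side vanishes at $z=R$. Subtracting this identity and using $|e^{-\pi z}|\le e^{-\pi R}$, we get

$$\mathrm{Re}\,[\lambda Q^0(\pi)]\ge R\int\big[I_a(R)-|I_a(z)|\big]\,d\mu.$$

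The integrand is nonnegative, and $I_a(R)\ge e^{-\pi R}$. For $a\in J$, one more integration by parts gives $I_a(z)=O(1/|z|)$, with a constant depending only on $K$ and $J$.

**The second term.** By the proof of (7), the amplitudes outside $J$ contribute at most $C\epsilon_K\delta$ in modulus. An amplitude $a\in J$ contributes to $z(T_zQ^0)(\pi)$ the quantity

$$e^{-\pi z}Q^0(\pi)-\int_0^\pi e^{-z(\pi-\varphi_a(\theta))}(Q^0)'(\theta)\,d\theta. \tag{A2}$$

We have $(Q^0)'(\theta)=\nu e^{-z\theta}+\int_0^\theta e^{-z(\theta-y)}d\rho(y)$. After exchanging the integrals, (A2) is bounded in modulus by

$$\frac C{|z|}+C\sup_{0\le y\le\pi}\left|\int_y^\pi e^{-z(\theta-\varphi_a(\theta))}\,d\theta\right|.$$

The function $\theta-\varphi_a(\theta)$ is nonnegative, and its only critical points are $0$, $\pi-\beta$ and $\pi$. Remove small neighbourhoods of these points and integrate by parts elsewhere. This shows that the supremum tends to zero as $|z|\to\infty$, uniformly in $a\in J$.

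**Conclusion.** Equation (A1) now gives

$$\mathrm{Re}\,[\lambda\mathcal D(\lambda)]\ge R\,\mu(J)\big[e^{-\pi R}-o(1)\big]-C\epsilon_K\delta-C\delta^2,$$

where $o(1)$ refers to $|z|\to\infty$ and is uniform in $\mu$. If $\epsilon_K\le1/5$, then $\beta<\pi/2$ implies $\mu(J)\ge\delta/2$. Choose $\epsilon_K$ and $\delta_0$ small, and then $|z|$ beyond a bound depending on $K$ and $J$. The right-hand side is positive, so $\mathcal D(\lambda)\ne0$.

## Appendix B: The higher harmonics

We prove Lemma 4. Put $b=s(1-s)$.

### 1. Decomposition of the growth rate

On the triangle $0<\varphi<\theta<\pi$ let $A=\cot\varphi-\cot\theta$. The function $A^s\le|\cot\varphi|^s+|\cot\theta|^s$ is integrable. Since $\varphi<\varphi_a(\theta)$ is equivalent to $A>a$, equation (5) gives

$$\pi\gamma_n=\mathrm{Re}\iint_{A>a}\partial_\varphi H_n\,d\varphi\,d\theta.$$

Integrating against $a^{s-1}da$, we obtain

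$$s\pi\Gamma_n=\tau_n+\mathrm{Re}(2inG_n), \tag{B1}$$

where

$$\tau_n=\int_0^\pi Y(\Delta)\big[(1-\cos2n\Delta)e^{-R\Delta}\big]'d\Delta,\qquad Y(\Delta)=\int_0^{\pi-\Delta}A^s\big|_{\theta=\varphi+\Delta}\,d\varphi,$$

$$G_n=\int_0^\pi w(\varphi)e^{z_n\varphi}\,d\varphi,\qquad w(\varphi)=\int_\varphi^\pi A^se^{-R\theta}\,d\theta.$$

Both $Y$ and $w$ have the form $\int_0^\infty v^tp(C-v)\,dv$.

- For $Y$, take $C=\cot\Delta$, $v=C+\cot\varphi$, $t=-s$ and $p(y)=(1+y^2)^{s-1}$. Then $(1+y^2)p''+(4-2s)yp'+2(1-s)p=0$.
- For $w$, take $C=\cot\varphi$, $v=A$, $t=s$ and $p(y)=e^{-R\,\mathrm{arccot}\,y}/(1+y^2)$. Then $(1+y^2)p''+(4y-R)p'+2p=0$.

Insert $y=C-v$ in these equations and integrate against $v^t$. The extra powers of $v$ are removed by the rule $\int v^{t+1}p^{(j+1)}dv=(t+1)\int v^tp^{(j)}dv$, whose boundary terms vanish for $0<s<1$. Returning to the angular variables, we find

$$\sin^2\!\Delta\;Y''+bY=0, \tag{B2}$$

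$$(\sin^2\!\varphi\;w')'-\big[(1-s)\sin2\varphi-R\sin^2\varphi\big]w'-bw=0. \tag{B3}$$

We also need the behaviour at the endpoints. The function $Y$ is bounded, and so is $dY/dC$, because $|p'|\le p$. Hence $Y'=O(\sin^{-2}\Delta)$. As $|C|\to\infty$, we have $w=O(|C|^s)$ and $dw/dC=s\int v^{s-1}p(C-v)\,dv\to0$. Hence $w\sin\varphi$ and $w'\sin^2\varphi$ tend to zero at both endpoints.

Finally, the representation $Y=\int_0^\infty v^{-s}[1+(v-\cot\Delta)^2]^{s-1}dv$ shows that

$$Y(\Delta)\ge Y(\pi-\Delta)\qquad\text{for }\Delta\le\pi/2. \tag{B4}$$

### 2. The first term

Let

$$\Psi(\Delta)=e^{-R\Delta}\left[\frac{\sin2\Delta}2-\frac{\sin2n\Delta}{2n}\right]+\frac R2e^{-R\Delta}\left[\sin^2\Delta-\frac{\sin^2n\Delta}{n^2}\right].$$

Differentiation gives

$$\Psi'=e^{-R\Delta}\left[\frac{1-\cos2n\Delta}{h_n}-\frac{1-\cos2\Delta}{h_1}\right].$$

The function $\Psi$ vanishes to third order at $0$ and $\pi$. Two integrations by parts and (B2) therefore yield

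$$\frac{\tau_1}{h_1}-\frac{\tau_n}{h_n}=-\int_0^\pi Y\Psi''\,d\Delta=b\int_0^\pi\frac{Y\Psi}{\sin^2\Delta}\,d\Delta\ \ge0. \tag{B5}$$

To see the sign, use $|\sin ny|\le n|\sin y|$. The second bracket in $\Psi$ is nonnegative. The first is nonnegative on $(0,\pi/2)$ and odd about $\pi/2$, so its contribution is nonnegative by (B4).

### 3. The second term

Put $r=R/2$ and $\xi_n=-z_nG_n$ for $n\in\mathbb Z$. Multiply (B3) by $e^{z_n\varphi}$ and integrate by parts. This gives

$$\int_0^\pi w\,\big[(2in\sin^2\varphi+(1-s)\sin2\varphi)e^{z_n\varphi}\big]'d\varphi=bG_n,$$

which is the recursion

$$(n+1-s)\xi_{n+1}-2n\xi_n+(n-1+s)\xi_{n-1}=\frac{b\,\xi_n}{n-ir}. \tag{B6}$$

Let $x_n=\mathrm{Re}\,\xi_n$. For $n\ge1$ let

$$y_n=\frac rn\,\mathrm{Im}\,\xi_n,\qquad E_n=x_n-y_n,\qquad W_n=(n+1)y_{n+1}-(n+s)y_n.$$

Then $\mathrm{Re}(2inG_n)=-h_nE_n$. Passing to the variables $(\Delta,\sigma)$, folding at $\sigma=\pi$ and comparing with (13), we find

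$$\mathrm{Re}(2iG_1)=-2\iint A^se^{-R\Delta}\sin2\varphi\,d\varphi\,d\theta=\pi\Gamma_1.$$

The hypothesis $\Gamma_1\le0$ therefore means $E_1\ge0$. By (B1) and (B5), it remains to prove that $E_N>E_1$ for all $N\ge2$.

Set $c=s/(2-s)$ and $\vartheta=rsG_0>0$. We have $\xi_0=-2rG_0$ and $\xi_{-1}=\overline{\xi_1}$. Equation (B6) at $n=0$ then gives

$$y_1=-\vartheta,\qquad x_1-x_0=E_1+\vartheta/c.$$

For $n\ge1$, the real and imaginary parts of (B6) are

$$(n+1-s)(x_{n+1}-x_n)=(n-1+s)(x_n-x_{n-1})+\frac{bnE_n}{n^2+r^2}, \tag{B7}$$

$$(n+1-s)W_n=(n-1)W_{n-1}+\frac{br^2E_n}{n^2+r^2}, \tag{B8}$$

where the term with $W_0$ is absent. Define $d_1=p_1=1$ and, for $n\ge2$,

$$d_n=\frac{n-1+s}{n+1-s}\,d_{n-1},\qquad p_n=\frac{n-1+s}{n}\,p_{n-1}.$$

The differences $p_n-p_{n+1}$ start at $(1-s)/2$ and have successive ratios $(n-1+s)/(n+1)$. Hence

$$0<p_n-p_{n+1}\le\tfrac12(1-s)\,d_n. \tag{B9}$$

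Write $E_n=U_n-v_n$, with $U_n=x_n+\vartheta p_n$ and $v_n=y_n+\vartheta p_n$. Then

$$U_1=E_1,\qquad v_1=0,\qquad (n+1)v_{n+1}=(n+s)v_n+W_n. \tag{B10}$$

We argue by induction on $N$, assuming $E_1,\dots,E_{N-1}\ge0$. By (B7), $x_{n+1}-x_n\ge(cE_1+\vartheta)d_n$ for $1\le n<N$. With (B9) this gives $U_{n+1}-U_n>cE_1d_n$. Thus $U_n$ increases up to $n=N$, and

$$U_N>E_1(1+cD),\qquad D=\sum_{n<N}d_n.$$

By (B8) and (B10), $W_n\ge0$ and $v_n\ge0$ for $n<N$, so $E_n\le U_n\le U_N$. Inserting this bound in (B8) gives, inductively, $W_n\le bU_N/(2-s)=(1-s)cU_N$ for $n<N$.

The sequence $1-p_n$ solves the recursion in (B10) with $W_n$ replaced by $1-s$. Therefore $v_N\le cU_N(1-p_N)$, and

$$E_N\ge U_N\,[1-c(1-p_N)]>E_1(1+cD)\,[1-c(1-p_N)].$$

By (B9), $1-p_N\le\min\{1,(1-s)D/2\}$. Since $c\le s\le(1+s)/2$, we conclude that

$$(1+cD)[1-c(1-p_N)]\ge1+cD\left(\frac{1+s}2-c\right)\ge1.$$

Hence $E_N>E_1$. This completes the induction and the proof of Lemma 4. ∎

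## Appendix C: Asymptotics of the threshold

**The limit $s\to0$.** Write

$$L_s(\Delta)=-\sin\Delta+\int_\Delta^\pi\cos\sigma\,\big[(\cos\Delta-\cos\sigma)^{-s}-1\big]\,d\sigma.$$

We have $\cos\Delta-\cos\sigma\ge2\sin^2\frac{\sigma-\Delta}2$ and $-\int_0^\pi\cos\sigma\log(1-\cos\sigma)\,d\sigma=\pi$. It follows that $L_s(sx)/s\to\pi-x$, with $|L_s(sx)|/s\le C+x$ for $s\le1/4$. For fixed $\ell>0$, dominated convergence in (13) gives

$$s^{-3}\,\Gamma_1(s,\ell/s)\to\frac2\pi\int_0^\infty e^{-\ell x}x(\pi-x)\,dx=\frac{2(\pi\ell-2)}{\pi\ell^3}.$$

Since $\Gamma_1(s,\cdot)$ changes sign only once, $sR_c(s)\to2/\pi$.

**The limit $s\to1$.** Lemma 2(a) gives $\Gamma_1(s,0)\to-2\pi$. For $0<\Delta<\pi$ we have $(1-s)\sin^s\!\Delta\;L_s(\Delta)\to\cos\Delta$. This convergence is bounded, because

$$2^s\sin^s\!\Delta\,|L_s(\Delta)|\le Y(\Delta)\le2\int_0^\pi|\cot\varphi|^s\,d\varphi\le\frac{C}{1-s}.$$

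For fixed $\ell>0$, equation (13) therefore gives

$$\Gamma_1(s,(1-s)\ell)\to-2\pi-\frac{4\ell}\pi\int_0^\pi\Delta\sin\Delta\cos\Delta\,d\Delta=\ell-2\pi.$$

Hence $R_c(s)/(1-s)\to2\pi$. By (14), these two limits prove (15).
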